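\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Se}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Gohberg-Kaashoek Numbers and Forward Stability\\
of Nested Invariant Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur decomposition of a complex matrix is forward stable under
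perturbations that preserve the Gohberg-Kaashoek numbers. We determine how far
this extends from chains of invariant subspaces to families indexed by a finite
poset. It extends exactly to the posets that are derived equivalent to a rooted
forest by an equivalence preserving the constant representation. For every other
poset there is a family that admits no continuous perturbation. In particular,
all orientations of a tree are stable if and only if the tree is a Dynkin
diagram.
\end{abstract}

\section{Introduction}

A Schur decomposition $A=UTU^*$ of a matrix $A\in\C^{n\times n}$ records a chain
of invariant subspaces, namely the spans of the leading columns of $U$. Whether
this chain survives a small perturbation depends on the Jordan structure. Let
$m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots$ be the sizes of the Jordan blocks of
$A$ at $\lambda$, followed by zeros. The \textit{Gohberg-Kaashoek (GK) numbers}
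$m_i(A)=\sum_\lambda m_i(A,\lambda)$ are the degrees of the invariant factors of
$A$. The following result is due to Minenkova, Nitch-Griffin and Olshevsky
\cite[Theorem 1.4]{MNO}.

\begin{proposition}[One chain. H\"older forward stability]\label{chain}
Fix a Schur decomposition $A_0=U_0T_0U_0^*$. There are $K,\varepsilon>0$ such
that every $A$ with the GK numbers of $A_0$ and with $\|A-A_0\|<\varepsilon$ has
a Schur decomposition $UTU^*$ satisfying
\[
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{1/n}.
\]
\end{proposition}

Invariant subspaces taken one at a time were studied earlier by Gohberg and
Rodman \cite{GR} and by Olshevsky \cite{O}. The hypothesis on the GK numbers
cannot be dropped \cite{O,MNOb}. Lattices of invariant subspaces that are stable
under \textit{all} perturbations are treated in \cite[Chapter 15]{GLR}.

Can a family of invariant subspaces that is not a chain be perturbed with all its
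inclusions intact? Four subspaces are enough to prevent it.

\begin{example}\label{bowtie}
For every $t$, including $t=0$, the matrix
\[
A_t=\begin{bmatrix}t&0&1&1\\ t&0&1&1\\ 0&0&0&0\\ 0&0&0&0\end{bmatrix}
\]
has GK numbers $2,1,1,0$. The lines $\C e_1$, $\C e_2$ and the hyperplanes
$\{x_3=0\}$, $\{x_4=0\}$ are $A_0$-invariant, and both lines lie in both
hyperplanes. Suppose that $A_t$, for small $t\ne0$, has nearby invariant
subspaces with the same inclusions. Since $A_t$ has rank one, an invariant
subspace lies in $\ker A_t$ or contains $w=e_1+e_2$. The two lines are far from
$\C w$, so their sum lies in $\ker A_t$. The two hyperplanes are far from
$\ker A_t$, so their intersection contains $w$. But the sum and the intersection
are the same plane, and $A_tw=tw\neq0$.

Thus the two Schur decompositions of $A_0$ given by the bases
$e_1,e_2,e_3,e_4$ and $e_2,e_1,e_4,e_3$ are stable separately, but they cannot be
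perturbed so that they still share their leading plane.
\end{example}

We find all the patterns of inclusions for which such an example exists. Let $P$
be a finite poset. A \textit{$P$-family} of $A$ is a collection
$(\M_p)_{p\in P}$ of $A$-invariant subspaces with $\M_p\subseteq\M_q$ whenever
$p\le q$. Subspaces are compared in the gap $\theta$, the norm of the difference
of their orthogonal projectors. We call $P$ \textit{forward stable} if the
following holds for every $n$: whenever $A_k\to A_0$ in $\C^{n\times n}$ and all
$A_k$ have the GK numbers of $A_0$, every $P$-family of $A_0$ is a limit of
$P$-families of $A_k$.

The answer is stated in terms of representations. A \textit{representation} $X$
of $P$ consists of finite-dimensional complex spaces $X(p)$ and linear maps
$X(p)\to X(q)$, $p\le q$, compatible with composition. The \textit{constant}
representation $\one$ has all spaces $\C$ and all maps the identity. We write
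$D^b(P)$ for the bounded derived category of representations, and likewise for a
quiver. All equivalences are $\C$-linear triangle equivalences. A \textit{rooted
forest} is a finite poset in which every element is covered by at most one
element.

\begin{theorem}[Arbitrary posets. Criterion for forward stability]\label{main}
For a finite poset $P$ the following are equivalent.
\begin{itemize}
\item[(a)] $P$ is forward stable.
\item[(b)] For every $A_0\in\C^{n\times n}$ and every $P$-family $(\M_p)$ of
$A_0$ there are $K,\varepsilon>0$, depending on $A_0$ and on the family, such
that every $A$ with the GK numbers of $A_0$ and with $\|A-A_0\|<\varepsilon$ has a
$P$-family $(\M'_p)$ satisfying
\[
\max_p\theta(\M'_p,\M_p)\le K\|A-A_0\|^{1/n}.
\]
\item[(c)] There are a rooted forest $P'$ and an equivalence
$D^b(P)\to D^b(P')$ taking $\one$ to $\one$.
\item[(d)] There are a finite quiver $Q$ without oriented cycles and an
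equivalence $D^b(P)\to D^b(Q)$ taking $\one$ to an injective representation.
\end{itemize}
\end{theorem}

So for each poset either the bound of Proposition~\ref{chain} holds for all
families, or some family admits no modulus of continuity at all. The proof gives
a finite test for the two cases (Remark~\ref{test}).

For two classes of posets the answer is explicit. Let $Z$ be the matrix with
$Z_{pq}=1$ if $p\le q$ and $Z_{pq}=0$ otherwise, and let $\Phi=-Z(Z^\top)^{-1}$
be the \textit{Coxeter matrix} of $P$.

\begin{theorem}[Trees. The Dynkin boundary]\label{trees}
Let the Hasse diagram of $P$ be a tree.
\begin{itemize}
\item[(i)] $P$ is forward stable if and only if $\Phi^k[1,\dots,1]^\top$ has a
negative entry for some $k\in\mathbb Z$.
\item[(ii)] If the tree is an extended Dynkin diagram with null root $\delta$,
then $P$ is forward stable if and only if $\sum(\delta_q-\delta_p)\ne0$, where
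the sum is over the edges $p<q$.
\item[(iii)] All orientations of a tree give forward stable posets if and only if
the tree is a Dynkin diagram $\mathsf A_k$, $\mathsf D_k$, $\mathsf E_6$,
$\mathsf E_7$ or $\mathsf E_8$.
\end{itemize}
\end{theorem}

\begin{theorem}[Interlacing chains]\label{grids}
The product of chains with $j$ and $k$ elements, $2\le j\le k$, is forward stable
if and only if $j=2$ and $k\le4$.
\end{theorem}

For instance, a zigzag $\M_1\subseteq\M_2\supseteq\M_3\subseteq\cdots$ of any
length can always be perturbed. Two chains $\M_1\subseteq\dots\subseteq\M_k$ and
$\mathcal N_1\subseteq\dots\subseteq\mathcal N_k$ with
$\M_i\subseteq\mathcal N_i$ can always be perturbed together when $k=4$, but not
always when $k=5$.

Several tools are borrowed. Bidiagonal models of a perturbed matrix appear in
\cite[Section 4]{MNO}. The idea that a single object on no short chain or cycle
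forces a hereditary derived category comes from \cite{RSS,JMS,CR}.
Lemma~\ref{fullrank} plays the part of the Happel-Ringel lemma \cite{HR}, and its
proof uses matrix factorizations in the sense of \cite{E}. What is new here is
that these algebraic properties follow from a perturbation hypothesis, and the
classification that results.

\medskip
{\bf Structure of the paper.}

Section 2 collects the tools. Section 3 proves (d)$\Rightarrow$(b) in
Theorem~\ref{main}, without using Proposition~\ref{chain}. Section 4 constructs
the obstructions and proves (a)$\Rightarrow$(c). The implication
(b)$\Rightarrow$(a) is clear. So is (c)$\Rightarrow$(d), because the constant
representation of a rooted forest is the sum of the injectives at its maximal
elements. Section 5 contains the proofs of Theorems~\ref{trees} and~\ref{grids}.
\[
\begin{array}{ccccc}
&&\boxed{\text{Lemma \ref{lift}}}&&\\
&&\downarrow&&\\
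\boxed{\text{Lemmas \ref{parity}, \ref{fullrank}}}\to
\boxed{\text{Lemma \ref{step}}}&\to&\boxed{\text{Theorem \ref{main}}}&\to&
\boxed{\text{Theorems \ref{trees}, \ref{grids}}}
\end{array}
\]

\section{Auxiliary Results}

\subsection{Eigenvalues and Kernels}

We use two standard estimates. The first is in \cite[Appendix K]{Os}.

\begin{proposition}\label{ostrowski}
Let $B,B'$ range over a bounded set of $n\times n$ matrices. Their eigenvalues,
counted with multiplicity, can be paired so that paired eigenvalues differ by
$O(\|B-B'\|^{1/n})$.
\end{proposition}

\begin{proposition}\label{kernel}
Fix a linear map $L_0$. For maps $L$ of the same rank,
$\theta(\ker L,\ker L_0)=O(\|L-L_0\|)$.
\end{proposition}

Indeed, a unit vector $x\in\ker L$ lies within $O(\|L_0x\|)=O(\|L-L_0\|)$ of
$\ker L_0$, and for subspaces of equal dimension this one-sided bound controls
the gap.

\subsection{Perturbations with the Same GK Numbers}

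Fix $A_0$. Let $A$ be sufficiently close to $A_0$ with the same GK numbers, and
put $\eta=\|A-A_0\|^{1/n}$.

\begin{lemma}\label{roots}
There are numbers $\mu_{\lambda,j}=\lambda+O(\eta)$, for $\lambda\in\sigma(A_0)$
and $j\ge1$, such that the $i$th invariant factor of $A$ is
$\prod_\lambda\prod_{j\le m_i(A_0,\lambda)}(z-\mu_{\lambda,j})$.
\end{lemma}

\begin{proof}
The sum of the first $k$ GK numbers is the largest dimension of an invariant
subspace generated by $k$ vectors (see \cite{MO}). It is a maximum of ranks of
Krylov matrices, so it cannot drop under a small perturbation. Let $A^\lambda$ be
the restriction of $A$ to the spectral subspace of its eigenvalues near $\lambda$.
This subspace depends continuously on $A$. Hence
\[
\sum_{i\le k}m_i(A^\lambda)\ge\sum_{i\le k}m_i(A_0,\lambda).
\]
The sum of these inequalities over $\lambda$ is an equality, so each of them is.
Thus the $i$th invariant factor of $A$ has exactly $m_i(A_0,\lambda)$ roots near
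$\lambda$. Each invariant factor divides the preceding one, so the roots can be
listed as claimed. For $j>m_1(A_0,\lambda)$ put $\mu_{\lambda,j}=\lambda$. The
estimate is Proposition~\ref{ostrowski}.
\end{proof}

Let $B$ be any operator with $\sigma(B)\subseteq\sigma(A_0)$, and fix a Jordan
basis for it. Define $\widetilde B$ by replacing the diagonal of each Jordan block
$J_k(\lambda)$ with $\mu_{\lambda,1},\dots,\mu_{\lambda,k}$. Then
$\widetilde B=B+O(\eta)$.

\begin{lemma}\label{lift}
\textup{(i)} Fix two such operators $B,C$ and a map $Y$ with $CY=YB$. There is
$\widetilde Y=Y+O(\eta)$ with $\widetilde C\widetilde Y=\widetilde Y\widetilde B$.

\textup{(ii)} $A=S\widetilde A_0S^{-1}$ for some $S=I+O(\eta)$.
\end{lemma}

\begin{proof}
The modified block $J_k(\lambda)$ is non-derogatory with characteristic
polynomial $f_{\lambda,k}=\prod_{j\le k}(z-\mu_{\lambda,j})$. The maps
intertwining two such blocks form a space of dimension
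$\deg\gcd(f_{\lambda,k},f_{\lambda',k'})$. This is $\min(k,k')$ if
$\lambda=\lambda'$ and $0$ otherwise, exactly as before the modification. So
$Y\mapsto CY-YB$ and $Y\mapsto\widetilde CY-Y\widetilde B$ have the same rank, and
Proposition~\ref{kernel} gives (i).

By Lemma~\ref{roots}, $A$ and $\widetilde A_0$ have the same invariant factors and
are similar. Hence $S\mapsto AS-S\widetilde A_0$ has the same rank as
$S\mapsto A_0S-SA_0$, whose kernel contains $I$. This gives (ii).
\end{proof}

\subsection{Representations and Derived Categories}

For an element $v$ of a poset, or a vertex of a quiver without oriented cycles,
$\Pi_v$ denotes the indecomposable projective with $\Hom(\Pi_v,X)=X(v)$. In a
poset, $\Pi_p(q)=\C$ if $q\ge p$ and $\Pi_p(q)=0$ otherwise. We put
$\Hom^*(N,N')=\bigoplus_i\Hom(N,N'[i])$, and we call a graded space \textit{even}
or \textit{odd} if it vanishes in the degrees of the other parity. An object $R$
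is \textit{exceptional} if $\Hom^*(R,R)=\C$. We use the following facts.

\begin{itemize}
\item[(F1)] (See \cite{H}.) For a poset or such a quiver, $D^b$ is the homotopy
category of bounded complexes of projectives, and the Krull-Schmidt theorem holds
in it. It has a Serre functor $\Se$, that is, an autoequivalence such that
$\Hom(N',\Se N)$ is naturally dual to $\Hom(N,N')$. The object $\Se\Pi_v$ is the
injective at $v$. For a quiver, every indecomposable object is a shift of a
representation.
\item[(F2)] (See \cite{BK}.) Let $R_1,\dots,R_r$ be exceptional with
$\Hom^*(R_j,R_i)=0$ for $j>i$. The subcategory
$\B=\{N:\Hom^*(N,R_i)=0\text{ for all }i\}$ has its own Serre functor. Every
object $N$ lies in a triangle $N'\to N\to N''\to N'[1]$ with $N'\in\B$ and with
$N''$ in the triangulated subcategory generated by the $R_i$.
\item[(F3)] (See \cite{R}.) Let objects $R_v$, indexed by the vertices of $Q$,
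generate $D^b(P)$ and satisfy $\Hom(R_v,R_w[i])=0$ for $i\neq0$. If the spaces
$\Hom(R_v,R_w)$ and $\Hom(\Pi_v,\Pi_w)$ are isomorphic compatibly with
composition, then there is an equivalence $D^b(P)\to D^b(Q)$ with
$R_v\mapsto\Pi_v$.
\end{itemize}

Let $\widehat P$ be $P$ with a new greatest element $\infty$, and put
$\D=D^b(\widehat P)$. A $P$-family of $A_0$ is a representation $X$ of
$\widehat P$ with $X(\infty)=\C^n$, and $A_0$ is an endomorphism of $X$. For
$N\in\D$ put
\[
F(N)=\Hom^*(\Pi_\infty,N).
\]
This is the cohomology of the complex of vector spaces $N(\infty)$.

\begin{lemma}\label{restrict}
Restriction to $P$ identifies $\B_1=\{N\in\D:\Hom^*(N,\Pi_\infty)=0\}$ with
$D^b(P)$. On $\B_1$ we have $F\cong\Hom^*(\Se^{-1}\one,-)$, where $\Se$ is the
Serre functor of $D^b(P)$.
\end{lemma}

\begin{proof}
The representation $\Pi_\infty$ is simple. So a minimal complex of projectives
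lies in $\B_1$ exactly when its terms are sums of $\Pi_p$ with $p\in P$.
Restriction identifies such sums $X$ with the projective representations of $P$,
and $\Hom(X|_P,\one)$ is naturally dual to $X(\infty)$. Thus $F(N)$ is dual to
$\Hom^*(N|_P,\one)$, and (F1) completes the proof.
\end{proof}

\section{Quivers and Forward Stability}

Why do quivers appear? Lemma~\ref{lift} perturbs each inclusion of a family
separately, but it may destroy the commutativity of the diagram of inclusions. A
quiver imposes no commutativity.

\begin{proof}[Proof of Theorem~\ref{main}, \textup{(d)$\Rightarrow$(b)}]
We first extend the equivalence to $\widehat P$. Let $R_v\in\B_1=D^b(P)$
correspond to the projectives $\Pi_v$ of $Q$. By (d),
$\Se^{-1}\one\cong R_{x_1}\oplus\dots\oplus R_{x_s}$ for some vertices $x_j$. By
Lemma~\ref{restrict}, composition with suitable maps $\Pi_\infty\to R_{x_j}$
identifies $\bigoplus_j\Hom^*(R_{x_j},R_v)$ with $\Hom^*(\Pi_\infty,R_v)$. Also
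$\Hom^*(R_v,\Pi_\infty)=0$. Form $\widehat Q$ by adding to $Q$ a vertex $o$ and
arrows $x_j\to o$. By (F3) there is an equivalence $\Psi:\D\to D^b(\widehat Q)$
with $\Psi\Pi_\infty=\Pi_o$.

Let $X$ be the representation of $\widehat P$ given by the family $(\M_p)$. Its
maps are injective, so every indecomposable summand $X'$ has
$\Hom(\Pi_o,\Psi X')=X'(\infty)\neq0$. By (F1), $\Psi X'$ is a shifted
representation, and the shift must then be zero. So $Y=\Psi X$ is a
representation of $\widehat Q$. For the same reason so is each $G_p=\Psi\Pi_p$.

We identify $Y(o)$ with $X(\infty)=\C^n$. The inclusion
$\Pi_\infty\subset\Pi_p$ gives a vector $\xi_p\in\Hom(\Pi_o,G_p)=G_p(o)$, and
\begin{equation}\label{eval}
f\longmapsto f_o(\xi_p)
\end{equation}
maps $\Hom(G_p,Y)$ isomorphically onto $\M_p$. If $p\le q$, the inclusion
$\Pi_q\subseteq\Pi_p$ gives a map $G_q\to G_p$ taking $\xi_q$ to $\xi_p$.

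The endomorphism $A_0$ of $X$ becomes an endomorphism $(B_v)$ of $Y$ with
$B_o=A_0$. The minimal polynomial of $A_0$ annihilates every $B_v$, so
$\sigma(B_v)\subseteq\sigma(A_0)$. Apply Lemma~\ref{lift}(i) to the map $Y_\alpha$
of each arrow $\alpha$. We obtain a representation $\widetilde Y=Y+O(\eta)$ on the
same spaces, with the endomorphism $(\widetilde B_v)$. Let $\widetilde\M_p$ be the
image of $\Hom(G_p,\widetilde Y)$ under \eqref{eval}. Composition with
$(\widetilde B_v)$ shows that $\widetilde\M_p$ is $\widetilde A_0$-invariant.
Composition with $G_q\to G_p$ shows that
$\widetilde\M_p\subseteq\widetilde\M_q$ for $p\le q$.

It remains to estimate the gap. The space $\Hom(G_p,\widetilde Y)$ is the kernel
of
\[
\bigoplus_v\Hom_\C(G_p(v),Y(v))\to
\bigoplus_{\alpha:v\to w}\Hom_\C(G_p(v),Y(w)),\qquad
(f_v)\mapsto(\widetilde Y_\alpha f_v-f_wG_{p,\alpha}).
\]
With $Y$ in place of $\widetilde Y$, the cokernel of this map is
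$\Ext^1(G_p,Y)=\Ext^1(\Pi_p,X)=0$. So the map is onto for small $\eta$, and by
Proposition~\ref{kernel} its kernel moves by $O(\eta)$. The fixed map
\eqref{eval} is injective on $\Hom(G_p,Y)$, whence
$\theta(\widetilde\M_p,\M_p)=O(\eta)$. With $S$ from Lemma~\ref{lift}(ii), the
subspaces $\M'_p=S\widetilde\M_p$ form the required family.
\end{proof}

\begin{remark}
If $A$ has the same Jordan structure as $A_0$, as in \cite[Theorem 1.3]{MNO}, then
$\widetilde A_0$ is a polynomial in $A_0$. In that case $(S\M_p)$ is a nearby
family of $A$ for every poset. The obstructions below therefore come entirely
from the splitting of eigenvalues.
\end{remark}

\section{Complexes and Obstructions to Forward Stability}

Throughout this section $P$ is assumed to be forward stable. We test this
assumption on matrices built from complexes of projectives.

Let $X$ be a projective representation of $\widehat P$. The $X(p)$ are subspaces
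of $X(\infty)$, and $\End X$ is the algebra of all operators on $X(\infty)$ that
leave them invariant. Traces, ranks, kernels and eigenvalues always refer to these
operators on $X(\infty)$.

\begin{lemma}\label{rigid}
Let $X$ be projective and $\psi_0\in\End X$. If operators $A_k\to\psi_0$ on
$X(\infty)$ have the GK numbers of $\psi_0$, then for large $k$ there are
$\psi_k\in\End X$ similar to $A_k$ with $\psi_k\to\psi_0$.
\end{lemma}

\begin{proof}
There are a basis $(e_i)$ of $X(\infty)$ and elements $p_i\in\widehat P$ with
$X(q)=\operatorname{span}\{e_i:p_i\le q\}$. Take families $\M^k_p\to X(p)$ of
$A_k$, and put $\M^k_\infty=X(\infty)$. Let $S_ke_i$ be the orthogonal projection
of $e_i$ onto $\M^k_{p_i}$. Then $S_k\to I$ and $S_kX(q)\subseteq\M^k_q$. For large
$k$ the dimensions agree, so equality holds. Put $\psi_k=S_k^{-1}A_kS_k$.
\end{proof}

Let $N$ be a bounded complex of projectives with differential $d$. Let
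$X=X^0\oplus X^1$ be the sum of its terms, split according to the parity of the
degree. The algebra $\End X=\A^0\oplus\A^1$ splits into the operators that
preserve parity and those that reverse it. Put $\partial a=da-ad$ on $\A^0$ and
$\partial a=da+ad$ on $\A^1$. The cohomology of $\partial$ at $\A^0$ is the even
part of $\Hom^*(N,N)$, and at $\A^1$ it is the odd part.

The first obstruction uses $d$ itself as the unperturbed matrix.
Example~\ref{bowtie} is of this kind.

\begin{lemma}\label{parity}
If the even part of $\Hom^*(N,N)$ is one-dimensional, then $F(N)$ is even or odd.
\end{lemma}

\begin{proof}
Let $h_0,h_1$ be the dimensions of the even and odd parts of $F(N)$. The Jordan
blocks of $d$ have size at most two, and $h_0+h_1$ of them have size one. Put
$t,-t$ on the diagonal of each block of size two, and $t$ in each block of size
one. This preserves the GK numbers. By Lemma~\ref{rigid}, along a sequence of
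positive $t\to0$ there are $\psi\to d$ in $\End X$ with
\begin{equation}\label{invol}
\psi^2=t^2I,\qquad \tr\psi=t(h_0+h_1).
\end{equation}

Let $J$ be $I$ on $X^0$ and $-I$ on $X^1$. By the hypothesis,
$\A^0=\partial\A^1\oplus\C I\oplus W$, where $\partial$ is injective on $W$. For
$g\in\A^1$ we have $gd-dg=J\,\partial(Jg)$. So the derivative of conjugation at
$d$ covers $J\,\partial\A^1$. By the implicit function theorem we may conjugate
$\psi$ by elements of $\End X$ tending to $I$ so that
\[
\psi=D+J(cI+w),\qquad D\in\A^1,\quad D\to d,\quad c\in\C,\quad w\in W.
\]
The $\A^1$-component of $\psi^2=t^2I$ reads $Dw-wD=0$. For $D$ near $d$ the map
$w\mapsto Dw-wD$ is still injective on $W$, so $w=0$. Hence
$D^2=(t^2-c^2)I$ and $\tr\psi=c\tr J=c(h_0-h_1)$. Either $c=\pm t$, or $D$ is
invertible and then $\tr J=0$. In both cases $|\tr\psi|=t|h_0-h_1|$. Together with
\eqref{invol} this gives $h_0h_1=0$.
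\end{proof}

The second obstruction uses a nilpotent matrix of large index $\ell$. The large
index makes the perturbed differential square to zero up to a negligible error.

\begin{lemma}\label{fullrank}
Let $N_1,N_2\in\D$ be indecomposable, and put $N=N_1\oplus N_2$. Suppose that
$\Hom^*(N,N)$ is even and that $F(N_1),F(N_2)$ are even and nonzero. Then for
every $\varphi:N_1\to N_2$ the map $F(\varphi)$ is zero, injective or surjective.
\end{lemma}

\begin{proof}
Represent $N_1,N_2$ by indecomposable complexes of projectives. Regard $\varphi$ as
a chain map of $N$ with $\varphi^2=0$. Its components on $X^0,X^1$ are
$\varphi_0,\varphi_1$, and the components of $d$ are $a_0:X^0\to X^1$ and
$b_0:X^1\to X^0$. Put
\[
\chi_i=\dim F(N_i),\qquad \nu=\dim X(\infty),\qquad
\nu_1=\dim X^1(\infty),\qquad \ell=3\nu .
\]

\textit{Step 1: the matrix.} Consider polynomials with coefficients in $\End X$ of
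the form
\begin{equation}\label{standard}
L(z)=\begin{bmatrix}z-u&b\\ a&H(z)\end{bmatrix},
\qquad H\text{ monic of degree }\ell-1,
\end{equation}
with $u,a,b$ constant. Division with remainder identifies the cokernel of $L$ on
$X[z]$ with the projective representation
\[
\mathbb X=X^0\oplus X^1\oplus zX^1\oplus\dots\oplus z^{\ell-2}X^1 .
\]
Multiplication by $z$ is an endomorphism of $\mathbb X$ with characteristic
polynomial $\det L$. Let $\psi_0$ be the endomorphism obtained in this way from the
first factor $L_0$ in the identity
\[
\begin{bmatrix}z-\varphi_0&b_0\\ a_0&z^{\ell-1}+\varphi_1z^{\ell-2}\end{bmatrix}
\begin{bmatrix}z^{\ell-1}+\varphi_0z^{\ell-2}&-b_0\\ -a_0&z-\varphi_1\end{bmatrix}
=z^\ell I.
\]
The identity shows that $\psi_0^\ell=0$. Moreover $\psi_0$ and $L_0(0)$ have the
same cokernel, hence kernels of the same dimension. The kernel of $L_0(0)$ consists
of the pairs $(x,y)$ with $a_0x=0$ and $\varphi_0x=b_0y$. Here $x$ is any cocycle
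whose class is killed by $\varphi$, and $y$ is then determined up to $\ker b_0$.
Since $\rank b_0+\dim\ker b_0=\nu_1$, we get
\begin{equation}\label{kerdim}
\dim\ker\psi_0=\nu_1+\chi_1+\chi_2-\rank F(\varphi).
\end{equation}

\textit{Step 2: the perturbation.} Let $f(z)=z^\ell-t^\ell$ with $t>0$, and let
$\omega=e^{2\pi i/\ell}$. Put $t,t\omega,\dots,t\omega^{k-1}$ on the diagonal of
every Jordan block of $\psi_0$ of size $k$. This preserves the GK numbers. By
Lemma~\ref{rigid}, along a sequence $t\to0$ there are $\psi\to\psi_0$ in
$\End\mathbb X$ such that $f(\psi)=0$ and the largest multiplicity of an eigenvalue
of $\psi$ is $\dim\ker\psi_0$.

Up to similarity, $\psi$ comes from a polynomial $L\to L_0$ of the form
\eqref{standard}. Indeed, the map $x+\sum z^jy_j\mapsto x+\sum\psi^jy_j$, with
$x\in X^0$ and $y_j\in X^1$, tends to the identity of $\mathbb X$. Expanding
$\psi x$ and $\psi^{\ell-1}y$ by means of it gives a presentation matrix that tends
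to $L_0$. It has the form \eqref{standard}, except that its lower left entry is a
polynomial $a(z)$ of degree at most $\ell-2$. Write $a(z)=g(z)(z-u)+a$, where
$g\to0$, and subtract $g(z)$ times the first row from the second.

Since $f(\psi)=0$, the matrix $L'=fL^{-1}$ is a polynomial. Block inversion gives
the leading terms of the four blocks of $L^{-1}$ at infinity. They are $z^{-1}I$
and $z^{1-\ell}I$ on the diagonal, and $-bz^{-\ell}$ and $-az^{-\ell}$ off it.
Therefore
\[
L'(z)=\begin{bmatrix}H'(z)&-b\\ -a&z-v\end{bmatrix}
\]
for a polynomial $H'$ and a constant $v$. The equations $LL'=L'L=fI$ give
\[
ub=bv,\qquad au=va,\qquad (z-u)H'=f+ba,\qquad (z-v)H=f+ab.
\]
The last two imply $f(u)=-ba$ and $f(v)=-ab$. The coefficient of $z^{\ell-1}$ in
the last one shows that $v\to\varphi_1$. With $U=u\oplus v\in\A^0$ and
$D=a+b\in\A^1$ we have
\begin{equation}\label{UD}
UD=DU,\qquad D^2=-f(U),\qquad U\to\varphi,\qquad D\to d.
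\end{equation}

Let $\kappa(\lambda)$ be the multiplicity of $\lambda$ as an eigenvalue of $u$
minus its multiplicity for $v$. We call it the \textit{signed multiplicity}. The
Schur complement of $z-u$ in $L$ is $f(z)(z-v)^{-1}$, so
\[
\det(z-\psi)=f(z)^{\nu_1}\frac{\det(z-u)}{\det(z-v)} .
\]
Hence $\kappa$ vanishes off the roots of $f$, and a root $\lambda$ has
multiplicity $\nu_1+\kappa(\lambda)$ for $\psi$. By \eqref{kerdim},
\begin{equation}\label{maxkappa}
\max_{f(\lambda)=0}\kappa(\lambda)=\chi_1+\chi_2-\rank F(\varphi).
\end{equation}

\textit{Step 3: $U$ almost commutes with $d$.} Let $\rho$ be the larger of $t$ and
the spectral radius of $U$. Then $\rho\to0$, since $\varphi$ is nilpotent. Split a
Schur form of $U$ into its diagonal and strictly triangular parts, and expand the
$\ell$th power. Products with $\nu$ or more strictly triangular factors vanish.
Thus $f(U)=O(\rho^{2\nu})$.

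Since $\Hom^*(N,N)$ is even, $\A^1=\partial\A^0\oplus W$ with $\partial$ injective
on $W$. By the implicit function theorem we may conjugate $U$ and $D$ by elements
of $\A^0$ tending to $I$ so that $D=d+w$ with $w\in W$. This keeps $\kappa$, $\rho$
and \eqref{UD}. Now $\partial w+w^2=D^2=O(\rho^{2\nu})$ and $w\to0$, so
$w=O(\rho^{2\nu})$. Hence $\partial U=Uw-wU=O(\rho^{2\nu})$. Consequently
\[
U=U'+O(\rho^{2\nu})\quad\text{for some $U'$ in the algebra }
\mathcal Z=\A^0\cap\ker\partial .
\]

\textit{Step 4: the spectrum of $U'$.} Let $\pi_1,\pi_2\in\mathcal Z$ be the
projections onto $N_1,N_2$. The algebra $\pi_i\mathcal Z\pi_i$ is graded by the
degree of a chain map. Its part of degree zero is local, because the complex $N_i$
is indecomposable. Homogeneous elements of nonzero degree are nilpotent. Together
with the radical of the part of degree zero they span an ideal of codimension one.
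The trace vanishes on this ideal, so all its elements are nilpotent. Thus
$\pi_i\mathcal Z\pi_i$ is local.

By the Krull-Schmidt theorem, the spectral projections of $U'$ are either $I$
alone or two idempotents conjugate in $\mathcal Z$ to $\pi_1,\pi_2$. The rank of
$\pi_i$ on $X^0$ minus its rank on $X^1$ is $\chi_i$. So $U'$ has either two
eigenvalues, with signed multiplicities $\chi_1$ and $\chi_2$, or one, with signed
multiplicity $\chi_1+\chi_2$.

\textit{Step 5: comparison.} Apply Proposition~\ref{ostrowski} on $X^0$ and on
$X^1$. For a constant $K$, the eigenvalues of $U$ and $U'$ are paired within
$K\rho^2$, with parity respected. Draw the closed discs of this radius about the
eigenvalues of $U'$. On each connected component of their union, the sum of
$\kappa$ is $\chi_1$, $\chi_2$ or $\chi_1+\chi_2$. This is positive, so the
component contains a root of $f$. It follows that $\rho\le t+4K\rho^2$, and hence
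$\rho\le2t$ for small $t$. The components then have diameter $O(t^2)$, so each
contains exactly one root of $f$. The left side of \eqref{maxkappa} is therefore
$\chi_1+\chi_2$ or $\max(\chi_1,\chi_2)$. Thus $\rank F(\varphi)$ is $0$ or
$\min(\chi_1,\chi_2)$.
\end{proof}

We now build the forest one vertex at a time. Let $\B\subseteq\D$ be a subcategory
of the kind described in (F2). We say that $T\in\B$ \textit{represents $F$ evenly}
on $\B$ if $F\cong\Hom^*(T,-)$ on $\B$ and $\Hom^*(T,T)$ is even.

\begin{lemma}\label{step}
Let $T\ne0$ represent $F$ evenly on $\B$. Then $T$ has an exceptional summand $R$
with the following properties, where $\B'=\{N\in\B:\Hom^*(N,R)=0\}$.
\begin{itemize}
\item[(i)] $T\cong\bigoplus_jR[2k_j]\oplus T''$ with $T''\in\B'$.
\item[(ii)] There are $E\in\B'$ and a map $R\to E$ that induces
$\Hom^*(E,N)\cong\Hom^*(R,N)$ for all $N\in\B'$.
\item[(iii)] $T'=\bigoplus_jE[2k_j]\oplus T''$ represents $F$ evenly on $\B'$.
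\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\varphi:N_1\to N_2$ be a nonzero map between even shifts of indecomposable
summands of $T$. Since $\Hom^*(N_1,\varphi)\neq0$, we have $F(\varphi)\ne0$. By
Lemma~\ref{fullrank}, $F(\varphi)$ is injective or surjective. If it is bijective,
so is $\Hom^*(N_2,\varphi)$; then $\varphi$ splits and is invertible. Call
$\varphi$ \textit{proper} if it is not invertible. A proper map thus strictly
raises or strictly lowers $\dim F$.

Suppose every indecomposable summand of $T$ is the target of a proper map. Then
there are arbitrarily long sequences of composable proper maps. The dimensions are
bounded, so somewhere a surjection is followed by an injection. Their composite is
nonzero and neither injective nor surjective, contrary to Lemma~\ref{fullrank}.
Hence some indecomposable summand $R$ is the target of no proper map.

All nonzero maps $R[2k]\to R$ are then invertible, which forces $k=0$ and
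$\End R=\C$. As $\Hom^*(T,T)$ is even, $R$ is exceptional, and every indecomposable
summand of $T$ other than an even shift of $R$ lies in $\B'$.

(ii) Let $\Se$ be the Serre functor of $\B$. The object $\Se^{-1}R$ is exceptional,
$\Hom^*(\Se^{-1}R,R)=\C$, and $\B'=\{N\in\B:\Hom^*(\Se^{-1}R,N)=0\}$. Complete a
nonzero map $\Se^{-1}R\to R$ to a triangle
\[
\Se^{-1}R\longrightarrow R\longrightarrow E\longrightarrow R^-,
\qquad R^-=\Se^{-1}R[1].
\]
Applying $\Hom^*(\Se^{-1}R,-)$ shows that $E\in\B'$. Applying $\Hom^*(-,N)$ gives
the isomorphism.

(iii) By (ii), $T'$ represents $F$ on $\B'$. So $\Hom^*(T',T')=F(T')$, and it
suffices to show that $F(E)$ is even. By Lemma~\ref{parity}, $F(R^-)$ is even or
odd. If it is even, then so is $F(E)$, by the triangle.

If it is odd, then so is its summand $\Hom^*(R,R^-)$. By the triangle, the even
part of $\Hom^*(R,E)\cong\Hom^*(E,E)$ is then a quotient of $\Hom^*(R,R)=\C$.
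Either $E=0$, or Lemma~\ref{parity} applies to $E$. In the latter case $F(E)$
contains $\Hom(R,E)\cong\End E\neq0$ in degree zero, so it is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, \textup{(a)$\Rightarrow$(c)}]
The object $T_0=\Pi_\infty$ represents $F$ evenly on $\B_0=\D$. Apply
Lemma~\ref{step} repeatedly, and denote the output of the $i$th step by
$R_i,E_i,\B_i,T_i$. In particular $R_1=\Pi_\infty$, and $\B_1$ is the category of
Lemma~\ref{restrict}. The Euler form $\sum_k(-1)^k\dim\Hom(N,N'[k])$ has a
unitriangular matrix on the $R_i$. So their classes in the Grothendieck group
$\mathbb Z^{\widehat P}$ are linearly independent, and $T_r=0$ for some $r$.

An indecomposable summand of $T_i$ persists until an even shift of it is chosen as
some $R_j$. Hence $E_i$ is a direct sum of even shifts of objects $R_j$ with $j>i$.
Let $a_{ij}$ be the number of its summands that are shifts of $R_j$. For every
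$j>1$ some $a_{ij}$ is positive, since new summands enter only through the $E_i$.

\textit{The $R_i$ generate $\D$.} Let $N\in\B_r$. From
$\Hom^*(R_i,N)\cong\Hom^*(E_i,N)$ we get $\Hom^*(R_i,N)=0$ by descending induction
on $i$. So the triangle in (F2) splits. Each $\Pi_p$ is indecomposable and has
$F(\Pi_p)\neq0$, while $F$ vanishes on $\B_r$. Thus every $\Pi_p$ lies in the
subcategory generated by the $R_i$. It follows also that $R_2,\dots,R_r$ generate
$\B_1$.

\textit{The numbers $a_{ij}$ describe a tree.} By construction,
\begin{equation}\label{paths}
\Hom^*(R_i,R_l)\cong
\begin{cases}\Hom^*(E_i,R_l),&l>i,\\ \C,&l=i,\\ 0,&l<i.\end{cases}
\end{equation}
By descending induction on $i$ all these spaces are even. The matrix $\Gamma$ of the
Euler form in the basis $(R_i)$ therefore has nonnegative entries and satisfies
$\Gamma=I+(a_{ij})\Gamma$. In particular $\Gamma_{ij}\ge a_{ij}$, and
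\[
\tr(\Gamma^{-1}\Gamma^\top)=r-\sum_{i<j}a_{ij}\Gamma_{ij}.
\]
The left side does not depend on the basis. In the basis $(\Pi_p)$ the Euler form
has matrix $\widehat Z^\top$, where $\widehat Z$ is the matrix $Z$ of $\widehat P$.
The matrix $\widehat Z^{-1}$ is supported on the pairs $p\le q$, so the trace is
the sum of all entries of $\widehat Z^{-1}$. This sum is $1$, because
$\widehat Ze_\infty=[1,\dots,1]^\top$. Hence $\sum a_{ij}\Gamma_{ij}=r-1$.

It follows that for each $j>1$ there is exactly one $i$ with $a_{ij}\ne0$, and that
$a_{ij}=1$. Declare that this $i$ covers $j$. We obtain a tree with greatest
element $1$. Let $P'$ be the rooted forest left when $1$ is deleted.

\textit{The equivalence.} Shift $R_2,R_3,\dots$ in turn, each together with its
$E_j$, so that $E_i$ is the sum of the $R_j$ with $j$ covered by $i$. By
\eqref{paths}, $\Hom^*(R_i,R_l)$ vanishes unless $l$ equals $i$ or lies below it in
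the tree. In that case it is one-dimensional, and it is spanned by the composite of
the components of the maps $R_k\to E_k$ along the path from $i$ to $l$. By (F3)
there is an equivalence $D^b(P)=\B_1\to D^b(P')$ with $R_j\mapsto\Pi_j$. It takes
$E_1$ to the sum of the projectives at the maximal elements of $P'$. By
Lemma~\ref{restrict}, $\one\cong\Se E_1$. Equivalences commute with Serre functors,
so $\one$ goes to the sum of the corresponding injectives. This is the constant
representation of $P'$.
\end{proof}

\begin{remark}\label{test}
Forward stability was used only to ensure two things at each step: that
$\Hom^*(T_i,T_i)$ is even, and that a nonzero $T_i$ has an exceptional summand as
in Lemma~\ref{step}(i). For any finite poset one can run the recursion and check
these two conditions. The poset is forward stable exactly when the recursion
reaches $T_r=0$ without violating them, and this takes at most $|P|+1$ steps.
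\end{remark}

\section{Dynkin Diagrams and Forward Stability}

Forward stability passes from $P$ to every subset $P_0$ with the induced order.
Indeed, a $P_0$-family extends to the $P$-family
$p\mapsto\sum_{q\in P_0,\,q\le p}\M_q$. The facts on quivers used below are in
\cite[Chapter VIII]{ARS} and \cite[Chapter I]{H}.

\begin{proof}[Proof of Theorem~\ref{trees}]
The representations of $P$ are those of its Hasse quiver. The representation $\one$
is indecomposable, so it is preprojective, preinjective or regular. In the first
two cases a power of $\Se$ followed by a shift takes $\one$ to an injective, so (d)
holds. In the third case the Auslander-Reiten component of $\one$ in $D^b(P)$ is a
tube or has type $\mathbb Z\mathsf A_\infty$. It then has infinitely many orbits
under the translation $\Se[-1]$. The component of an indecomposable injective of a
finite quiver has finitely many, so (d) fails. Thus $P$ is forward stable if and
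only if $\one$ is not regular.

(i) An indecomposable representation is regular exactly when all images of its
dimension vector under the integer powers of $\Phi$ are nonnegative.

(ii) For an extended Dynkin quiver with Euler form $\langle\,,\rangle$, the
representation $\one$ is regular exactly when $\langle\delta,\one\rangle=0$. Since
$\delta$ lies in the radical of the symmetrized form,
\[
2\langle\delta,\one\rangle=\langle\delta,\one\rangle-\langle\one,\delta\rangle
=\sum(\delta_q-\delta_p).
\]

(iii) A Dynkin quiver has no regular indecomposable representations. Every other
tree contains an extended Dynkin subtree. The nonzero values of
$|\delta_q-\delta_p|$ on its edges split into two groups with equal sums:
\[
\begin{array}{ll}
\widetilde{\mathsf D}_k:\ 1+1=1+1, &
\widetilde{\mathsf E}_6:\ 1+1+1=1+1+1,\\[2pt]
\widetilde{\mathsf E}_7:\ 2+1+1=1+1+1+1,\qquad &
\widetilde{\mathsf E}_8:\ 3+2+1=2+1+1+1+1.
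\end{array}
\]
Orient the edges of the first group towards larger $\delta$, those of the second
towards smaller $\delta$, and all other edges of the tree arbitrarily. The subtree
is an induced subposet, and by (ii) it is not forward stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grids}]
It suffices to treat the sizes $2\times4$, $3\times3$ and $2\times5$.

The $2\times4$ grid is derived equivalent to a quiver of type $\mathsf E_8$ (see
\cite[Section 1.2]{L}). In that derived category every indecomposable object is
taken to an injective by a power of $\Se$ and a shift. So (d) holds.

The $3\times3$ grid contains the poset of Example~\ref{bowtie}, on the elements
$(1,2)$, $(2,1)$, $(2,3)$, $(3,2)$.

For the $2\times5$ grid, $\Phi=-\Phi_2\otimes\Phi_5$, where $\Phi_k$ is the Coxeter
matrix of a chain with $k$ elements. The eigenvalues of $\Phi_k$ are the $(k+1)$st
roots of unity other than $1$, and they are simple. Hence $\Phi^6=I$, and $1$ is an
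eigenvalue of $\Phi$. If (c) held, $\Phi$ would be similar to the Coxeter matrix of
a forest. That matrix has finite order only if every component is a Dynkin diagram
\cite{AC}. In that case the symmetrized Euler form is positive definite, so $1$ is
not an eigenvalue. Therefore (c) fails.
\end{proof}

In conclusion, under perturbations that preserve the GK numbers, the forward
stability of the Schur decomposition extends from chains to rooted forests and to
the posets equivalent to them in the sense of Theorem~\ref{main}(c). It extends to
no other finite poset.

\end{document}
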